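\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\TT}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pl}{\mathrm{Pl}}
\newcommand{\Bel}{\mathrm{Bel}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbb I}
\newcommand{\hl}{\widehat\ell}

\title{\Large Stitched IM Inference Beyond the Training Box:\\ A Worst-Case Wilks Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
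\maketitle
\vspace{-1.5cm}

\begin{abstract}
A learned sampler approximates a possibilistic inferential model (IM) through a stitched contour, which is a monotone function of the likelihood. The sampler is trained on a parameter box, yet the contour also judges distributions that training never examined. We determine how often it can wrongly reject them. Suppose that the data are i.i.d.\ on an infinite sample space and that the model is regular on a compact $d$-dimensional box. We prove that the largest probability, over \emph{all} true densities, that the maximized log-likelihood exceeds the true log-likelihood by $t$ converges to $\Pr(\chi^2_{\max(d,2)}\ge 2t)$. Hence, for $d\ge2$, an asymptotically exact sampler on the box, which abstains when the maximum likelihood estimate is near the boundary, is asymptotically valid uniformly over all densities. For $d=1$, its worst-case error at the $5\%$ level tends to about $14.65\%$. We also construct a stitched contour that is valid at every sample size in every i.i.d.\ model, and that converges to the same chi-square tail in regular models. Beyond two pilot fits, it uses $2d+1$ parameter values and no simulated data, although its constants are too large for practical use. No finitely trained stitched contour that is valid in every model has a smaller deterministic limit. For such contours, validity in every model is therefore compatible with asymptotic exactness precisely when $d\ge2$.
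\end{abstract}

\section{Introduction}

How far can we trust a trained sampler about a distribution that it has never seen? In a possibilistic inferential model (IM), the analyst may choose hypotheses after looking at the data and still control the error rate \citep{martinliu,cella2023}. This freedom rests on one fact: the contour is rarely small at the truth. The exact contour secures this by a separate calibration at every parameter value, and that is why it is expensive.

\citet{martin2025} avoids the repeated calibration with a \emph{stitched contour}, which compares the likelihood at a queried parameter with the likelihoods of draws from a single sampler. \citet{kimzhai} learn the sampler as a radial transport and amortize it across datasets. They train on a parameter box and assess validity by simulation, and they point out that they have neither finite-sample error bounds nor a guarantee outside the box. The difficulty is not only one of training error. A stitched contour uses the same likelihood threshold for every candidate distribution. Why should a threshold learned from some distributions be safe for the others?

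Our main result is that in large samples it is safe for all of them, provided that the box has dimension at least two. Let $\hl_Z$ be the log-likelihood of $n$ i.i.d.\ observations, maximized over a compact $d$-dimensional box on which the model is regular. Let $\ell_Z(p)$ be the log-likelihood of the true density $p$, about which nothing is assumed. Theorem~\ref{thm:wilks} shows that, for $t>0$,
\begin{equation}\label{eq:intro}
\lim_{n\to\infty}\ \sup_{p}\ P_p\{\hl_Z-\ell_Z(p)\ge t\}=\Pr\{\chi^2_{\max(d,2)}\ge 2t\},
\end{equation}
where for $d=1$ we assume an infinite sample space. The supremum is inside the limit, so $p$ may change with $n$. When $p$ is an interior point of the box, \citet{wilks} gives $d$ degrees of freedom. Thus, for $d\ge2$, \emph{the correctly specified model is asymptotically the worst case}. For $d=1$ it is not, and one additional degree of freedom is both necessary and sufficient. Corollary~\ref{cor:sampler} passes this conclusion to any asymptotically exact sampler on the box that abstains when the maximum likelihood estimate (MLE) is near the boundary.

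Can a stitched contour be valid at every sample size, with no condition on the model or on the quality of training? We construct one for i.i.d.\ data, which we call the \emph{anchored contour}. A pilot fit proposes $2d$ parameter values, and an observable eigenvalue check certifies a likelihood threshold computed from their mixtures. The contour is valid for every density (Theorem~\ref{thm:valid}). In regular models with root-$n$ consistent pilot fits, it converges to the chi-square tail in \eqref{eq:intro} (Theorem~\ref{thm:efficient}). Theorem~\ref{thm:limit} is the converse. A procedure that examines finitely many parameter values, and returns a valid stitched contour for every model, must protect every density. On an infinite sample space it cannot have a smaller deterministic limit. So for $d\ge2$, validity in every model and asymptotic exactness can be had together without any simulation, while for $d=1$ no finite amount of simulation is enough.

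The closest earlier results concern likelihood ratios at an arbitrary truth. For one fixed rival density, the probability in \eqref{eq:intro} is at most $e^{-t}$, which is the universal bound on misleading evidence \citep{royall}. \citet{ming} recently proved that this bound survives, at every $n$, maximization over a line segment of densities having the truth as an endpoint. Our limit \eqref{eq:intro} concerns regular families of any dimension, in any position relative to the truth. Universal inference \citep{wasserman2020} gives finite-sample validity in every i.i.d.\ model through held-out likelihoods. It remains conservative in regular models even in the limit \citep{dunn,takatsu}. \citet{pull} improve its power, with a statistic that is no longer a function of the candidate's likelihood alone. The classical theory of misspecified likelihood ratios \citep{foutz,vuong} and its finite-sample counterpart \citep{spokoiny} expand around the best approximation within a model and impose conditions on the truth. \citet{chardon} find the order of the worst-case likelihood ratio over designs and parameters within logistic regression. For amortized calibration, \citet{dalmasso} and \citet{tang} give coverage guarantees that depend on how well the simulated distributions approximate the one under test. We know of no earlier identification of the worst case in \eqref{eq:intro}, or of the transition at dimension two.

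Our results are theoretical. Theorem~\ref{thm:wilks} comes without a rate. The finite-sample correction in Theorem~\ref{thm:valid} is explicit, but it is far too large to be useful at ordinary sample sizes.

Section~\ref{sec:background} reviews stitched contours and explains the main idea. Section~\ref{sec:wilks} presents the worst-case Wilks theorem. The anchored contour is built in Section~\ref{sec:anchor}, and the converse is in Section~\ref{sec:limit}. Section~\ref{sec:conclusion} closes with open questions. Longer proofs are collected in the Appendix.

\section{Possibilistic IMs and Stitched Contours}\label{sec:background}

The relative likelihood was proposed as a possibility contour by \citet{shafer} and \citet{wasserman1990}. Possibilistic IMs retain its ranking of parameters and calibrate its values under the model. In regular models, the calibrated contour is asymptotically a chi-square tail \citep{martinwilliams}. We recall these objects in a form that lets us evaluate them at densities outside the model.

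\subsection{The Contour and Its Stitched Approximation}

All densities are finite, measurable probability densities on a $\sigma$-finite measure space $(\mathcal X,\mu)$. We call the sample space \emph{infinite} if it contains infinitely many disjoint sets of positive measure. Under $P_p$, the data $Z=(X_1,\dots,X_n)$ are i.i.d.\ with density $p$. Write
\[
\ell_z(p)=\sum_{i=1}^n\log p(x_i),\qquad h^2(f,p)=\int(\sqrt f-\sqrt p)^2\dd\mu .
\]
A model is a jointly measurable family of densities $\{p_\theta:\theta\in\TT\}$, where $\TT\subseteq\R^d$ is open. We abbreviate $p_\theta$ to $\theta$ in $P_\theta$ and $\ell_z(\theta)$. Procedures are measurable and may use randomization independent of $Z$, which is included in all probabilities.

Let $K\subset\TT$ be a compact box with nonempty interior. Let $\hl_z=\sup_{\theta\in K}\ell_z(\theta)$, and write $\widehat\theta_z$ for a maximizer when one exists. The exact IM contour on $K$ is
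\[
\pi_z(\theta)=P_\theta\{\hl_Z-\ell_Z(\theta)\ge\hl_z-\ell_z(\theta)\}.
\]
Given a sampler $Q_z$ on the parameter space, the stitched approximation is
\begin{equation}\label{eq:stitched}
\rho_z(\theta)=\Gamma_z\{\ell_z(\theta)\},\qquad \Gamma_z(x)=Q_z\{\ell_z(\Theta)\le x\}.
\end{equation}
The candidate enters only through its likelihood, so any density can take the place of $\theta$.

\begin{definition}[Universal validity]\label{def:universal}
A \emph{stitched contour} is a map $\rho_z(p)=\Gamma_z\{\ell_z(p)\}$, where $\Gamma_z:[-\infty,\infty)\to[0,1]$ is nondecreasing. It is \emph{valid for the model} if $P_\theta\{\rho_Z(\theta)\le\alpha\}\le\alpha$ for all $\theta\in\TT$ and $\alpha\in(0,1)$. It is \emph{universally valid} if
\[
P_p\{\rho_Z(p)\le\alpha\}\le\alpha\qquad\text{for every density $p$ and every }\alpha\in(0,1).
\]
\end{definition}

For a set $H$ of densities, put $\Pl_z(H)=\sup_{p\in H}\rho_z(p)$ and $\Bel_z(H)=1-\Pl_z(H^c)$. A true hypothesis can have $\Pl_z(H)\le\alpha$ only when the contour is at most $\alpha$ at the truth. Universal validity therefore extends the hypothesis probing of \citet{cella2023} beyond the model. The analyst can add new distributions after seeing the data, without recalibration.

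\paragraph{Example 1.} A perfect sampler need not be universally valid. Take one observation from $N_2(\theta,I_2)$, with $\theta$ unrestricted. The sampler $Q_z=N_2(z,I_2)$ reproduces the exact contour, and $\Gamma_z(x)=\min(1,2\pi e^x)$. If the truth is $p=N_2(0,\sigma^2I_2)$, then $\rho_z(p)\le\sigma^{-2}$ for every $z$. For $\sigma^2\ge1/\alpha$, the truth is always rejected.

\subsection{Regularity on the Training Box}

Our large-sample statements use the following conditions. They concern only the model near $K$, and they do not restrict the true density.

\begin{definition}[Regular model]\label{def:regular}
The model is \emph{regular on $K$} if the following hold on an open box $O$ with $K\subset O\subseteq\TT$.
\begin{enumerate}[(i)]
\item The map $\theta\mapsto\sqrt{p_\theta}\in L^2(\mu)$ is injective and Fr\'echet differentiable, its derivative is H\"older continuous, and the Fisher information $I_\theta$ is nonsingular.
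\item For each $x$, the map $\theta\mapsto p_\theta(x)$ is positive and continuously differentiable. The score $s_\theta=\nabla_\theta\log p_\theta$ satisfies $\sup_{\theta\in O}\E_\theta\|s_\theta\|^\nu<\infty$ for some $\nu>d\vee2$.
\end{enumerate}
We fix a H\"older exponent $\gamma\in(0,1]$ small enough that $2+2\gamma\le\nu$.
\end{definition}

Here $d\vee2=\max(d,2)$. The Gamma and S-shear models of \citet{kimzhai} are regular on every compact box. Define
\[
G_k(t)=\Pr(\chi_k^2\ge2t),
\]
so that $G_k(t)=1$ for $t\le0$, $G_2(t)=e^{-t}$ for $t\ge0$, and $G_k$ increases with $k$.

Two notions describe the limit of a sequence of stitched contours. In both, convergence is in $P_{\theta_n}$-probability, for every sequence $\theta_n$ converging to an interior point of $K$. The sequence is \emph{asymptotically exact} if $\sup_{\vartheta\in K}|\rho_Z(\vartheta)-\pi_Z(\vartheta)|\to0$. It has \emph{limiting shape} $G$, a nonrandom function, if $\Gamma_Z(\hl_Z-t)\to G(t)$ for every $t>0$. In a regular model, asymptotic exactness is equivalent to having limiting shape $G_d$ (Lemma~\ref{lem:wilks}).

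\subsection{Our Approach: Concavity of the Chi-Square Tail}

Let $f$ be a member of the model close to the true density $p$, and write
\[
\hl_Z-\ell_Z(p)=W+Y,\qquad W=\hl_Z-\ell_Z(f),\qquad Y=\ell_Z(f)-\ell_Z(p).
\]
We expect $W$ to behave like $\chi_d^2/2$. The term $Y$ need not be Gaussian or even finite, but it always satisfies $\E e^Y\le1$. For a suitable $f$, we also expect the two terms to be nearly independent. The next lemma shows why dimension two then matters.

\begin{lemma}\label{lem:concave}
Let $k\ge2$, and let $Y\in[-\infty,\infty)$ satisfy $\E e^Y\le1$. Then $\E\, G_k(t-Y)\le G_k(t)$ for all $t\in\R$.
\end{lemma}

\begin{proof}
The function $y\mapsto G_k(t-\log y)$ is continuous on $[0,\infty)$. Its derivative is a constant multiple of $(t-\log y)^{k/2-1}$ on $(0,e^t)$, and is zero afterwards. For $k\ge2$ the function is therefore nondecreasing and concave. Apply Jensen's inequality to $e^Y$.
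\end{proof}

Adding an independent log-likelihood ratio to $\chi_k^2/2$ thus makes it stochastically smaller when $k\ge2$. This fails for $k=1$. If $Y=t$ with probability $e^{-t}$ and $Y=-\infty$ otherwise, then $\E\,G_1(t-Y)=G_2(t)$.

To make this argument rigorous for an arbitrary $p$, we replace the model locally by mixtures of $2d$ of its members. The scores of this mixture family are bounded, whatever the tails of $p$. This permits a finite-sample proof of approximate independence. We then return to the original model by showing that an event which is rare throughout the box is also rare under $p$, on those datasets where the model fits better than $p$.

\section{Validity Beyond the Training Box}\label{sec:wilks}

This section concerns the likelihood ratio and the learned samplers themselves. It does not involve the finite-sample correction introduced later.

\subsection{A Worst-Case Wilks Theorem}

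\begin{theorem}\label{thm:wilks}
Suppose that the model is regular on $K$. For every $t>0$,
\[
\limsup_{n\to\infty}\ \sup_p\ P_p\{\hl_Z-\ell_Z(p)\ge t\}\le G_{d\vee2}(t),
\]
where the supremum is over all densities. If $d\ge2$, or if $d=1$ and the sample space is infinite, the limit exists and equals $G_{d\vee2}(t)$.
\end{theorem}

See Appendix~\ref{app:wilks} for the proof. For $d\le2$, the bound is $e^{-t}$. The relative likelihood $\min\{1,\exp(\ell_z(p)-\hl_z)\}$, without any calibration, is then asymptotically valid uniformly over all densities. In other words, fitting one or two regular parameters does not asymptotically increase the worst-case probability of misleading evidence.

The theorem also supplies a critical value for the problem of separate families \citep{cox}. Let $H$ be any set of densities, possibly nonparametric or changing with $n$. Reject $H$ in favor of the regular model when $2\{\hl_z-\sup_{p\in H}\ell_z(p)\}$ exceeds the upper $\alpha$ quantile of $\chi^2_{d\vee2}$. The size of this test is at most $\alpha+o(1)$, and the $o(1)$ term does not depend on $H$.

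\begin{remark}[Dependent data]
The supremum cannot be extended to all joint laws of $Z$. If the true joint density is a smooth Bayes mixture over $K$, Laplace's approximation shows that $\hl_Z$ exceeds its logarithm by $(d/2)\log n+O_P(1)$; see \citet{clarke}.
\end{remark}

\subsection{Consequences for Learned Samplers}

Consider a sampler whose draws lie in $K$, such as a radial transport with box-constrained output. Fix a compact box $K_0$ with nonempty interior inside the interior of $K$. We use the sampler only when the MLE falls in $K_0$, by setting
\[
\rho_z^0(p)=
\begin{cases}
Q_z\{\ell_z(\Theta)\le\ell_z(p)\},&\widehat\theta_z\in K_0,\\
1,&\text{otherwise}.
\end{cases}
\]

\begin{corollary}\label{cor:sampler}
Suppose that the model is regular on $K$, that $Q_z(K)=1$ for all $z$, and that the stitched contour \eqref{eq:stitched} is asymptotically exact. Let $\alpha\in(0,1)$, and define $t_\alpha$ by $G_d(t_\alpha)=\alpha$. Then
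\[
\lim_{n\to\infty}\ \sup_p\ P_p\{\rho_Z^0(p)\le\alpha\}=
\begin{cases}
\alpha,&d\ge2,\\
e^{-t_\alpha},&d=1\text{ and the sample space is infinite}.
\end{cases}
\]
\end{corollary}

The proof is also in Appendix~\ref{app:wilks}. Accuracy is assumed only for data generated inside the box, which is what a simulation study examines. The network may behave arbitrarily on other data, as long as its draws stay in the box. The conclusion concerns validity and makes no claim about power outside the box. For $d=1$ and $\alpha=0.05$, the limit is about $0.1465$.

\section{Finite-Sample Validity with Anchored Contours}\label{sec:anchor}

Example~1 shows that a sampler's own stitched contour can fail at a fixed $n$. We now use the sampler only to propose a few parameter values, and we certify a threshold from their likelihoods.

\subsection{An Inequality for Mixtures}

The following inequality is the main technical step of the paper.

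\begin{proposition}\label{prop:mixture}
Let $q$ be a density, and let $g:\mathcal X\to\R^d$ satisfy $\|g\|\le1$ and $\int gq\dd\mu=0$. Put $f_b=(1+b^\top g)q$. For $X_1,\dots,X_N$ i.i.d.\ from an arbitrary density $p$, define
\[
V=\max_{\|b\|\le1/4}\sum_{i=1}^N\log\frac{f_b(X_i)}{p(X_i)},\qquad
\widehat\lambda=\lambda_{\min}\Big\{\sum_{i=1}^Ng(X_i)g(X_i)^\top\Big\}.
\]
Then, for all $t\in\R$ and $\lambda>0$,
\[
P_p\{V\ge t,\ \widehat\lambda\ge\lambda\}\le G_{d\vee2}(t)+30\,(d^2/\lambda)^{1/10}.
\]
\end{proposition}

We prove this in Appendix~\ref{app:mixture}. The bound does not involve $p$, $q$, $g$ or $N$. The observable quantity $\widehat\lambda$ takes the place of regularity conditions.

\subsection{The Anchored Contour}

Fix an integer $J\ge2$ and suppose that $n\ge J^2$. Put
\[
m=\lfloor n/J^2\rfloor,\qquad N=n-m,\qquad m'=\lfloor N/J\rfloor,\qquad \varepsilon_J=32\,(d/J)^{1/5}.
\]
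The first $m$ observations form the \emph{pilot}, and the other $N$ form the \emph{main sample}.

\paragraph{The first step: anchors.} From the pilot alone, choose points $\Theta_j^+,\Theta_j^-\in\TT$ for $j=1,\dots,d$, by any rule. Write $p_j^\pm$ for their densities, and define
\[
q=\frac1{2d}\sum_{j=1}^d(p_j^++p_j^-),\qquad g_j=\frac{p_j^+-p_j^-}{2d\,q},
\]
with $g=0$ where $q=0$. Then $\|g\|\le\sum_j|g_j|\le1$ and $\int gq\dd\mu=0$. The densities
\[
f_b=(1+b^\top g)q=\frac1{2d}\sum_{j=1}^d\{(1+b_j)p_j^++(1-b_j)p_j^-\}
\]
are reweightings of the anchors.

\paragraph{The second step: a benchmark.} A stitched contour uses the likelihood of all $n$ observations, so the pilot must be scored too. Compute any estimate $\check\theta\in\TT$ from the first $m'$ observations of the main sample, and set
\[
B_z=\sum_{i\le m}\log p_{\check\theta}(x_i)+\max_{\|b\|\le1/4}\sum_{i>m}\log f_b(x_i).
\]
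The maximization is a concave problem in $d$ variables.

\paragraph{The third step: a screen.} If $\widehat\lambda=\lambda_{\min}\{\sum_{i>m}g(x_i)g(x_i)^\top\}$ is less than $J^2$, reset $B_z=-\infty$. We also put $B_z=-\infty$ when $n<J^2$. The \emph{anchored contour} is
\[
\widetilde\rho_z(p)=\min\big[1,\ G_{d\vee2}\{B_z-\ell_z(p)\}+\varepsilon_J\big],
\]
with $\widetilde\rho_z\equiv1$ when $B_z=-\infty$.

\begin{theorem}\label{thm:valid}
For every model, every $n$ and $J$, all rules for choosing the anchors and $\check\theta$, and every density $p$,
\begin{equation}\label{eq:benchmark}
P_p\{B_Z-\ell_Z(p)\ge t\}\le G_{d\vee2}(t)+\varepsilon_J,\qquad t\in\R.
\end{equation}
Consequently, the anchored contour is universally valid.
\end{theorem}

Appendix~\ref{app:valid} contains the proof. A poor sampler can make the contour uninformative, but it cannot make it invalid.

For the contour to be informative, the anchors should surround the truth at a distance somewhat greater than $n^{-1/2}$. Let $J=J_n$ and $r_n=J^2/\sqrt n$, and let $e_1,\dots,e_d$ be the coordinate vectors. We require that, under $P_{\theta_n}$ for every sequence $\theta_n\in K$,
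\begin{equation}\label{eq:pilot}
\check\theta=\theta_n+o_P(m^{-1/2}),\qquad \Theta_j^\pm=\theta_n\pm r_nD_ne_j+o_P(r_n),
\end{equation}
where the matrix $D_n$ is determined by the pilot and $\|D_n\|+\|D_n^{-1}\|=O_P(1)$.

\begin{theorem}\label{thm:efficient}
Suppose that the model is regular on $K$. Let $J\to\infty$ with $J^{2+2\gamma}n^{-\gamma/2}\to0$; the choice $J\sim\log n$ works for every $\gamma$.
\begin{enumerate}[(i)]
\item If \eqref{eq:pilot} holds, the anchored contour has limiting shape $G_{d\vee2}$. In particular, it is asymptotically exact when $d\ge2$.
\item Condition \eqref{eq:pilot} holds for $\Theta_j^\pm=\widetilde\theta\pm r_ne_j$, where $\widetilde\theta$ and $\check\theta$ maximize the likelihoods of their respective subsamples over finite grids in $K$ of mesh $m^{-1/2}$ and $(m')^{-1/2}$. An anchor that falls outside $\TT$ is replaced by $\widetilde\theta$.
\end{enumerate}
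\end{theorem}

The proof is given in Appendix~\ref{app:efficient}. The grids only show that suitable pilots always exist. Any estimators that are root-$n$ consistent uniformly on $K$ can replace them. Given a radial transport $T$ evaluated at the pilot data, one may take
\[
\Theta_j^\pm=T(0)\pm J\{T(e_j/2)-T(-e_j/2)\}.
\]
These anchors satisfy \eqref{eq:pilot} if $T(0)$ has error $O_P(m^{-1/2})$ and the matrix of differences has singular values of order $m^{-1/2}$.

\begin{remark}[Normalization]
Lowering $B_z$ only raises the contour. Replacing it by $\min\{B_z,\ell_z(\widehat\theta_z)\}$ therefore preserves validity and makes the contour attain one on $K$. The limiting shape is unchanged.
\end{remark}

\begin{remark}[Small samples]
The anchored contour equals one unless $J>2^{25}d$. It can be combined with a contour that has no such restriction. Split the data in half, score each half under a fit to the other, and let $B_z'$ be the total log-likelihood, following the cross-fitting of \citet{wasserman2020}. By Cauchy--Schwarz, $\E_p\exp[\{B'_Z-\ell_Z(p)\}/2]\le1$. By Markov's inequality and a union bound, for $\beta\in(0,1)$,
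\[
\min\Big(1,\ \frac{\widetilde\rho_z(p)}{1-\beta},\ \frac1\beta\exp\frac{\ell_z(p)-B_z'}2\Big)
\]
is a universally valid stitched contour. Since $B_Z'\le\hl_Z+O_P(1)$ under the model on $K$, it has the same limiting shape as $\widetilde\rho$ when $\beta\to0$.
\end{remark}

\section{The Limits of Finite Training}\label{sec:limit}

Universal validity may seem more than a sampler needs, since a sampler is trained for one model. For a general-purpose training algorithm, however, it is unavoidable.

\begin{definition}[Finitely trained procedure]
A \emph{finitely trained procedure} is a randomized rule which, for any data $z$, adaptively visits an almost surely finite set of points in $\TT$ and then returns a nondecreasing function $\Gamma_z$. A visit to $\theta$ reveals the whole density $p_\theta$ and any of its derivatives in $\theta$ that exist. The rule has no other access to the model. Its contour is $\Gamma_z\{\ell_z(\theta)\}$.
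\end{definition}

A visit allows unlimited simulation and likelihood evaluation, and visits made before seeing $z$ are included. The algorithms of \citet{martin2025} and \citet{kimzhai} have this form when likelihoods are maximized numerically. So does the anchored contour in Theorem~\ref{thm:efficient}(ii).

A \emph{local modification} of the model is a model
\[
p'_\theta=\{1-\chi(\theta)\}p_\theta+\chi(\theta)p,
\]
where $p$ is a density and $\chi:\TT\to[0,1]$ is smooth with compact support.

\begin{theorem}\label{thm:limit}
Suppose that a finitely trained procedure, when run on any local modification of a given model, returns a contour valid for that modification. Run it on the given model.
\begin{enumerate}[(i)]
\item Its contour is universally valid.
\item If the sample space is infinite, then for all $\theta\in K$, $t>0$ and $\alpha\in(0,1)$,
\[
P_\theta\{\Gamma_Z(\ell_Z(\theta)-t)\le\alpha\}\le\alpha e^t.
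\]
\item Suppose in addition that the model is regular on $K$, that the sample space is infinite, and that the hypothesis holds for every $n$. If the contour has a limiting shape $G$, then $G\ge G_{d\vee2}$. For $d=1$, the contour is not asymptotically exact.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:limit} for the proof. Part (ii) holds at every $n$. Take $\alpha=0.05$ and $t=\log10$. With probability at least $1/2$, the $95\%$ cut must contain every parameter whose relative likelihood is at least $1/10$. For $d=1$, the exact contour at that relative likelihood tends to $G_1(\log10)\approx0.032$.

Together, Theorems~\ref{thm:valid}--\ref{thm:limit} settle the question on an infinite sample space. A finitely trained procedure can be valid for every model, and asymptotically exact for every model regular on $K$, if and only if $d\ge2$. For $d=1$, the smallest possible limiting shape is the relative likelihood itself.

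\section{Concluding Remarks}\label{sec:conclusion}

Stitching saves computation by sharing one likelihood threshold among all candidates. For i.i.d.\ data and a regular training box of dimension at least two, this sharing has no first-order cost in validity, even for candidates outside the model. All the examples of \citet{kimzhai} have $d=2$, the smallest dimension in which this holds.

Several questions remain. We made no attempt to optimize the exponent $1/10$ in Proposition~\ref{prop:mixture}. A practical anchored contour would need a much sharper inequality and a more economical pilot. We also do not know the rate of convergence in Theorem~\ref{thm:wilks}, or the worst-case limit when the model is singular on the training box. Theorem~\ref{thm:valid} still gives validity in that case, but we have no result on efficiency.

\appendix

\section{Proof of Theorems}

The finite-sample results come first, because Theorem~\ref{thm:wilks} is deduced from them.

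\subsection{Proof of Proposition~\ref{prop:mixture}}\label{app:mixture}

Write $G=G_{d\vee2}$ and $\varepsilon=3(d^2/\lambda)^{1/10}$. The claimed bound is $G(t)+10\varepsilon$, so we may assume that $t>0$ and $\varepsilon\le1/10$. All expectations are under $p$. Put
\[
\eta=(18/\lambda)^{1/2},\qquad \delta=\eta(d/\varepsilon)^{1/2},\qquad w=\varepsilon\sqrt d .
\]
Since $\eta d=\sqrt{18}\,(\varepsilon/3)^5$, we have
\begin{equation}\label{eq:small}
\eta d\le\varepsilon^5/57,\qquad \delta\le1/9,\qquad 3\delta d/\varepsilon\le w/2 .
\end{equation}

Suppose first that $N\E(v^\top g)^2<\lambda/2$ for some unit vector $v$. Then $\widehat\lambda\le\sum_i\{v^\top g(X_i)\}^2$, and this sum has mean and variance below $\lambda/2$. Chebyshev's inequality gives $P_p(\widehat\lambda\ge\lambda)\le2/\lambda\le\varepsilon$, which suffices. From now on, assume that $N\E gg^\top\succeq(\lambda/2)I$. We bound $P_p(V\ge t)$.

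\paragraph{Step 1: projection.} We project $p$ on the mixture family, in the manner of \citet{li}. Let $b_*$ maximize $\E\log(1+b^\top g)$ over the larger ball $\|b\|\le1/2$. Define
\[
f=f_{b_*},\qquad s=\frac{g}{1+b_*^\top g},\qquad \Sigma=N\E ss^\top,\qquad \xi=\Sigma^{-1/2}s .
\]
Since $1+b_*^\top g\in[1/2,3/2]$, we have $\|s\|\le2$ and $\Sigma\succeq(2\lambda/9)I=(4/\eta^2)I$. Also $sf=gq$. Therefore
\begin{equation}\label{eq:xi}
\|\xi\|\le\eta,\qquad \E\xi\xi^\top=I/N,\qquad d/N\le\eta^2,\qquad \int\xi f\dd\mu=0 .
\end{equation}
The first-order condition for $b_*$ is $(b-b_*)^\top\E s\le0$ for all $\|b\|\le1/2$. In particular, $\E\xi=0$ if $\|b_*\|<1/2$.

Write $\xi_i=\xi(X_i)$, $\Lambda_i=f(X_i)/p(X_i)$, $Y=\sum_i\log\Lambda_i$ and $S=\sum_i(\xi_i-\E\xi)$. Then $\E e^Y\le1$. With $u=\Sigma^{1/2}(b-b_*)$ we have $f_b=(1+u^\top\xi)f$, so
\[
V=W+Y,\qquad W=\max_{\|b\|\le1/4}W(b),\qquad W(b)=\sum_i\log(1+u^\top\xi_i).
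\]

\paragraph{Step 2: a quadratic bound.} Let $\mathcal E$ be the event
\[
\|S\|^2\le d/\varepsilon,\qquad \Big\|\sum_i\xi_i\xi_i^\top-I\Big\|_F\le\delta .
\]
We have $\E\|S\|^2\le d$ and $\E\|\sum_i\xi_i\xi_i^\top-I\|_F^2\le N\E\|\xi\|^4\le\eta^2d=\varepsilon\delta^2$. Thus $P_p(\mathcal E^c)\le2\varepsilon$.

Use $u^\top\E\xi\le0$ and the inequality $\log(1+x)\le x-x^2/\{2(1+|x|)\}$ for $x>-1$. On $\mathcal E$ these give
\[
W(b)\le\|u\|\,\|S\|-\frac{(1-\delta)\|u\|^2}{2(1+\eta\|u\|)} .
\]
On $\mathcal E$ we also have $\eta\|S\|\le\delta$. If $W(b)>0$, it follows that $(1-3\delta)\|u\|<2\|S\|$. Hence $\|u\|\le3\|S\|$ and
\begin{equation}\label{eq:local}
\eta\|u\|\le3\delta\le1/3 .
\end{equation}
Insert this in the denominator and maximize over $\|u\|$. By \eqref{eq:small}, on $\mathcal E$,
\begin{equation}\label{eq:quad}
W\le\frac{1+3\delta}{2(1-\delta)}\|S\|^2\le\frac{\|S\|^2}2+\frac{3\delta d}\varepsilon\le\frac{\|S\|^2}2+\frac w2\le\frac d\varepsilon .
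\end{equation}

\paragraph{Step 3: two easy cases.} Suppose that $\|b_*\|=1/2$. Every $b$ with $\|b\|\le1/4$ then has $\eta\|u\|\ge2\|b-b_*\|\ge1/2$, which violates \eqref{eq:local}. So $W\le0$ on $\mathcal E$, and
\[
P_p(V\ge t)\le2\varepsilon+P_p(Y\ge t)\le2\varepsilon+e^{-t}\le2\varepsilon+G(t).
\]

Next write $h=h(f,p)$ and $\tau=Nh^2$, and suppose that $\tau\ge2d/\varepsilon$. Since $\E e^{Y/2}=(1-h^2/2)^N\le e^{-\tau/2}$, \eqref{eq:quad} gives
\[
P_p(V\ge t)\le2\varepsilon+P_p(Y\ge-d/\varepsilon)\le2\varepsilon+e^{-d/(2\varepsilon)}\le3\varepsilon .
\]
It remains to treat the case $\E\xi=0$ and $\tau\le2d/\varepsilon$.

\paragraph{Step 4: separating the score from the likelihood ratio.} Let $U_1,\dots,U_4$ be independent and uniform on $[0,w]$, and put $\phi(x)=\Pr(U_1+\dots+U_4\le x-t+9w/2)$. Then $\phi\in C^3$ and
\[
\one\{x\ge t-w/2\}\le\phi(x)\le\one\{x\ge t-9w/2\}.
\]
For $k\le3$, $w^k\phi^{(k)}$ is a $k$th finite difference of a distribution function. Hence
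\[
|\phi^{(k)}|\le2w^{-k}\le\kappa d^{-k/2}\quad(k=1,2,3),\qquad\text{where }\kappa=2\varepsilon^{-3}.
\]
We set $\phi$ and its derivatives to zero at $-\infty$. Let $\zeta_1,\dots,\zeta_N$ be i.i.d.\ $N_d(0,I/N)$, independent of the data, and let $\zeta=\sum_i\zeta_i$. We claim that
\begin{equation}\label{eq:decouple}
\big|\E\phi(\tfrac12\|S\|^2+Y)-\E\phi(\tfrac12\|\zeta\|^2+Y)\big|\le\varepsilon .
\end{equation}

We need two elementary bounds. Let $a\in[-\infty,\infty)$ and $\Lambda\ge0$, and let $\psi$ be a function on $\R$, extended by zero at $-\infty$ along with its derivatives. If $|\psi|,|\psi'|\le c$, then
\begin{equation}\label{eq:el1}
|\psi(a+\log\Lambda)-\psi(a)|\le4c\,|\sqrt\Lambda-1| .
\end{equation}
If also $|\psi''|\le c$, then
\begin{equation}\label{eq:el2}
|\psi(a+\log\Lambda)-\psi(a)-\psi'(a)(\Lambda-1)|\le11c\,(\sqrt\Lambda-1)^2 .
\end{equation}
To check these, put $r=\sqrt\Lambda$. For $r\in[1/2,2]$, use Taylor's theorem with $|\log\Lambda|\le3|r-1|$ and $0\le\Lambda-1-\log\Lambda\le5(r-1)^2$. For other $r$, use $|r-1|\ge1/2$ and $|\Lambda-1|\le3(r-1)^2$.

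We now apply Lindeberg's replacement method to the $\xi_i$, leaving $Y$ unchanged. Define
\[
S_i=\sum_{j<i}\zeta_j+\sum_{j>i}\xi_j,\qquad a_i=\tfrac12\|S_i\|^2+\sum_{j\ne i}\log\Lambda_j .
\]
The pair $(S_i,a_i)$ is independent of $(X_i,\zeta_i)$. The difference in \eqref{eq:decouple} is the sum over $i$ of
\[
\E\phi(\tfrac12\|S_i+\xi_i\|^2+Y)-\E\phi(\tfrac12\|S_i+\zeta_i\|^2+Y).
\]
Expand both terms to second order around $S_i$. By \eqref{eq:xi}, $\E\|S_i\|^2\le d$ and $\E\|S_i\|^4\le3d^2+3\eta^2d\le4d^2$, so $\E\|S_i\|^3\le3d^{3/2}$.

\emph{First-order terms.} The Gaussian term has mean zero. The other is $\E\{\phi'(a_i+\log\Lambda_i)S_i^\top\xi_i\}$. Here we use that $\xi$ is centered under both $p$ and $f$, which gives
\[
\E\{\xi_i(\Lambda_i-1)\}=-\int_{p=0}\xi f\dd\mu .
\]
Also $h^2=\E(\sqrt{\Lambda_i}-1)^2+\int_{p=0}f\dd\mu$. Apply \eqref{eq:el2} with $\psi=\phi'$ and $c=\kappa d^{-1/2}$, conditionally on $(S_i,a_i)$. The term is at most $11\kappa d^{-1/2}\eta h^2\,\E\|S_i\|$ in absolute value. The sum over $i$ is at most $11\kappa\eta\tau$.

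\emph{Second-order terms.} Their difference is
\begin{multline*}
\tfrac12\E\big[\phi''(a_i+\log\Lambda_i)\{(S_i^\top\xi_i)^2-\|S_i\|^2/N\}\big]\\
+\tfrac12\E\big[\phi'(a_i+\log\Lambda_i)\{\|\xi_i\|^2-d/N\}\big].
\end{multline*}
This would vanish if $\log\Lambda_i$ were deleted. By \eqref{eq:el1}, Cauchy--Schwarz and \eqref{eq:xi}, its absolute value is at most
\[
2\kappa\Big(\frac{\E\|S_i\|^2}d+1\Big)\,\E\big\{(\|\xi_i\|^2+d/N)\,|\sqrt{\Lambda_i}-1|\big\}\le8\kappa\eta h\sqrt{d/N}.
\]
The sum over $i$ is at most $8\kappa\eta\sqrt{d\tau}$.

\emph{Remainders.} The third derivative of $x\mapsto\phi(\frac12\|x\|^2+y)$ in direction $v$ is $\phi'''\,(x^\top v)^3+3\phi''\,(x^\top v)\|v\|^2$. With $r=\|x\|/\sqrt d$, it is bounded uniformly in $y$ by
\[
\kappa(r^3+3r)\|v\|^3\le\kappa(2r^3+2)\|v\|^3 .
\]
On the segment from $S_i$ to $S_i+v$ we have $r^3\le4(d^{-3/2}\|S_i\|^3+\|v\|^3)$. For $v=\xi_i$ and for $v=\zeta_i$, we have $\E\|v\|^3\le2\eta d/N$ and $\E\|v\|^6\le15\eta^4d/N\le\eta d/N$. Each remainder therefore has expected absolute value at most
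\[
\frac\kappa6\big(26\,\E\|v\|^3+8\,\E\|v\|^6\big)\le10\kappa\eta d/N .
\]
The $2N$ remainders contribute at most $20\kappa\eta d$.

Since $\tau\le2d/\varepsilon$ and $\varepsilon\le1/10$, the total is at most
\[
\kappa\eta\big(11\tau+8\sqrt{d\tau}+20d\big)\le\frac{2\eta d}{\varepsilon^4}\big(22+8\sqrt{2\varepsilon}+20\varepsilon\big)\le\frac{56\,\eta d}{\varepsilon^4}\le\varepsilon .
\]
This proves \eqref{eq:decouple}.

\paragraph{Step 5: concavity.} By \eqref{eq:quad}, \eqref{eq:decouple}, the bound $G_d\le G$ and Lemma~\ref{lem:concave},
\begin{align*}
P_p(V\ge t)&\le2\varepsilon+\E\phi(\tfrac12\|S\|^2+Y)\\
&\le3\varepsilon+\E\,G_d(t-9w/2-Y)\le3\varepsilon+G(t-9w/2).
\end{align*}
The gamma density with shape $a=(d\vee2)/2$ is at most $a^{-1/2}$. This is clear for $a=1$. For $a\ge3/2$, Stirling's lower bound shows that the density is at most $\{2\pi(a-1)\}^{-1/2}\le a^{-1/2}$. Hence $G$ is $\sqrt{2/d}$-Lipschitz, and $G(t-9w/2)\le G(t)+7\varepsilon$. The proposition follows. \qed

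\subsection{Proof of Theorem~\ref{thm:valid}}\label{app:valid}

We may assume that $n\ge J^2$. Condition on all auxiliary randomization, so that the fitting rules are deterministic. Let $\mathcal A$ denote the pilot. Define
\[
V=\max_{\|b\|\le1/4}\sum_{i>m}\log\frac{f_b(X_i)}{p(X_i)}
\]
if the screen is passed, and $V=-\infty$ otherwise. Proposition~\ref{prop:mixture} with $\lambda=J^2$ gives
\begin{equation}\label{eq:cond}
P_p(V\ge x\mid\mathcal A)\le G_{d\vee2}(x)+30(d/J)^{1/5},\qquad x\in\R .
\end{equation}

The score given to the pilot is not independent of $V$. We control the dependence by symmetry. Take $J$ consecutive disjoint blocks of size $m'$ from the main sample. Let $\check\theta_j$ be the result of applying the rule for $\check\theta$ to block $j$, and put
\[
Y_j=\sum_{i\le m}\log\frac{p_{\check\theta_j}(X_i)}{p(X_i)} .
\]
Then $B_Z-\ell_Z(p)=V+Y_1$. Since $\check\theta_1$ is independent of the pilot, $\E e^{Y_1}\le1$.

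Given $\mathcal A$, the $Y_j$ are i.i.d. Let $F(x)=P_p(Y_1\ge x\mid\mathcal A)$, and let $F_J(x)=J^{-1}\sum_j\one\{Y_j\ge x\}$. The inequality of \citet{massart} bounds the conditional probability that $\sup_x|F_J(x)-F(x)|>y$ by $2e^{-2Jy^2}$. Thus the expected supremum is at most $\sqrt{\pi/(2J)}$.

Given $\mathcal A$, the statistic $V$ is symmetric in the main sample. So the conditional law of $(V,Y_j)$ does not depend on $j$, and
\[
P_p(V+Y_1\ge t)=\E F_J(t-V)\le\E F(t-V)+\sqrt{\pi/(2J)} .
\]
Let $Y^*$ have the conditional law of $Y_1$ and be independent of $V$ given $\mathcal A$. By \eqref{eq:cond} and Lemma~\ref{lem:concave},
\begin{align*}
\E F(t-V)=P_p(V+Y^*\ge t)&\le\E\,G_{d\vee2}(t-Y^*)+30(d/J)^{1/5}\\
&\le G_{d\vee2}(t)+30(d/J)^{1/5}.
\end{align*}
Since $\sqrt{\pi/(2J)}\le2(d/J)^{1/5}$, this proves \eqref{eq:benchmark}.

Let $\alpha\in(0,1)$. Because $\ell_Z(p)$ is almost surely finite, the event $\widetilde\rho_Z(p)\le\alpha$ has probability zero if $\alpha\le\varepsilon_J$. Otherwise, it is the event $B_Z-\ell_Z(p)\ge t$ with $G_{d\vee2}(t)=\alpha-\varepsilon_J$. By \eqref{eq:benchmark}, its probability is at most $\alpha$. \qed

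\subsection{Three Lemmas for Regular Models}

In this subsection the model is regular on $K$. The positive constants $C$ and $c$ depend only on the model and $K$, and may change between occurrences. Injectivity, nonsingular information and compactness give $h(p_\theta,p_\vartheta)\ge c\|\theta-\vartheta\|$ on $K$. For a density $p$, let $\theta_p$ minimize $h(p_\theta,p)$ over $K$. By the triangle inequality,
\begin{equation}\label{eq:sep}
h(p_\theta,p)\ge\tfrac12h(p_\theta,p_{\theta_p})\ge c\|\theta-\theta_p\|,\qquad\theta\in K .
\end{equation}

The first lemma transfers small probabilities from the model to an arbitrary truth. The idea of controlling a fractional power of the likelihood comes from \citet{ih}.

\begin{lemma}\label{lem:transfer}
For every $n$, density $p$, event $A$, and $M,t\ge0$,
\begin{multline*}
P_p\Big(A\cap\big\{\ell_Z(\theta)\ge\ell_Z(p)-t\text{ for some }\theta\in K\text{ with }\sqrt n\|\theta-\theta_p\|\ge M\big\}\Big)\\
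\le Ce^{t-cM^2}\sup_{\theta\in K}P_\theta(A)^c .
\end{multline*}
\end{lemma}

\begin{proof}
Write $L_\theta=e^{\ell_z(\theta)}$, $L_p=e^{\ell_z(p)}$ and $\beta=\sup_{\theta\in K}P_\theta(A)$. Integrals over data are with respect to $\mu^{\otimes n}$, multiplied by the law of any randomization.

Divide $K$ into $\lceil\sqrt n\,\rceil^d$ congruent boxes, each similar to $K$. Let $K'$ be one of them, and let $\langle\cdot\rangle$ denote the average over $K'$. Since $\nu>d$, the Gagliardo--Nirenberg inequality on $K$ states that $\|F\|_\infty\le C\|F\|_{L^\nu}^{1-d/\nu}\|F\|_{W^{1,\nu}}^{d/\nu}$ \citep[Chapter~5]{adams}. After rescaling, every Lipschitz function $F$ on $K'$ satisfies
\[
\sup_{K'}|F|^\nu\le C\,\langle|F|^\nu\rangle^{1-d/\nu}\,\big\langle|F|^\nu+n^{-\nu/2}\|\nabla F\|^\nu\big\rangle^{d/\nu}.
\]
Take $F(\theta)=\min(L_\theta,L_p)^{1/\nu}$. Then $|F|^\nu\le L_\theta$, and $\|\nabla F\|^\nu\le L_\theta\|\nabla\ell_z(\theta)\|^\nu$ almost everywhere. The scores are centered, so the Marcinkiewicz--Zygmund inequality gives $\E_\theta\|\nabla\ell_Z(\theta)\|^\nu\le Cn^{\nu/2}$. Integrating over $A$ and applying H\"older's inequality, we get
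\[
\int_A\sup_{\theta\in K'}\min(L_\theta,L_p)\le C\sup_{\theta\in K'}\Big\{\int_A\min(L_\theta,L_p)\Big\}^{1-d/\nu}.
\]
The integral on the right is at most $\beta$. It is also at most $\int\sqrt{L_\theta L_p}\le e^{-nh^2(p_\theta,p)/2}$. Take the geometric mean of these two bounds and use \eqref{eq:sep}. This gives
\begin{align*}
P_p\big(A\cap\{\textstyle\sup_{K'}L_\theta\ge e^{-t}L_p\}\big)&\le e^t\int_A\sup_{\theta\in K'}\min(L_\theta,L_p)\\
&\le Ce^t\beta^c\exp\{-cn\operatorname{dist}(\theta_p,K')^2\}.
\end{align*}
The boxes have sides of order $n^{-1/2}$. Summing over those that meet $\{\sqrt n\|\theta-\theta_p\|\ge M\}$ proves the lemma.
\end{proof}

Now let $\theta_n\in K$ converge to $\theta_0$, and write
\[
I_0=I_{\theta_0},\qquad \Delta_n=n^{-1/2}\sum_{i=1}^ns_{\theta_n}(X_i),\qquad W_n=\tfrac12\Delta_n^\top I_0^{-1}\Delta_n .
\]
Continuous differentiability in quadratic mean, with nonsingular information, implies uniform local asymptotic normality \citep[Proposition~2.1.2]{bkrw}. That is, under $P_{\theta_n}$ we have $\Delta_n\Rightarrow N_d(0,I_0)$ and, for each fixed $u\in\R^d$,
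\begin{equation}\label{eq:lan}
\ell_Z(\theta_n+u/\sqrt n)-\ell_Z(\theta_n)=u^\top\Delta_n-\tfrac12u^\top I_0u+o_P(1).
\end{equation}
In particular, $W_n\Rightarrow\chi_d^2/2$. Part (i) of the next lemma is the classical Wilks expansion.

\begin{lemma}\label{lem:wilks}
\begin{enumerate}[(i)]
\item Under $P_{\theta_n}$, expansion \eqref{eq:lan} holds uniformly over bounded sets of $u$, and $\widehat\theta_Z=\theta_n+O_P(n^{-1/2})$. Moreover, $\hl_Z-\ell_Z(\theta_n)\le W_n+o_P(1)$, with equality if $\theta_0$ is interior to $K$.
\item A sequence of stitched contours is asymptotically exact if and only if it has limiting shape $G_d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $F_n(u)=(L_{\theta_n+u/\sqrt n}/L_{\theta_n})^{1/\nu}$. On a fixed ball and for large $n$, we have $\E_{\theta_n}F_n(u)^\nu=1$ and $\E_{\theta_n}\|\nabla F_n(u)\|^\nu\le C$. By Morrey's embedding of $W^{1,\nu}$ in $C^{0,1-d/\nu}$, the H\"older norms of $F_n$ on the ball are bounded in probability. Together with \eqref{eq:lan}, this shows that
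\[
F_n(u)-\exp\{(u^\top\Delta_n-\tfrac12u^\top I_0u)/\nu\}\to0
\]
in probability, uniformly on the ball. The exponential is bounded away from zero in probability, so we may take logarithms. Lemma~\ref{lem:transfer}, with $p=p_{\theta_n}$ and $A$ the whole space, gives the rate for $\widehat\theta_Z$. Maximizing the uniform expansion gives the last assertion.

(ii) By (i), $P_\vartheta\{\hl_Z-\ell_Z(\vartheta)\ge t\}\to G_d(t)$, uniformly over $t$ and over $\vartheta$ in compact subsets of the interior of $K$. Also by (i), the laws of $\hl_Z-\ell_Z(\vartheta)$ under $P_\vartheta$ are asymptotically tight, uniformly over $\vartheta\in K$.

Let $\theta_0$ be interior. By Lemma~\ref{lem:transfer}, $\hl_Z-\ell_Z(\vartheta)\to\infty$ in $P_{\theta_n}$-probability, uniformly over $\vartheta\in K$ outside any fixed neighborhood of $\theta_0$. Hence
\[
\sup_{\vartheta\in K}\big|\pi_Z(\vartheta)-G_d\{\hl_Z-\ell_Z(\vartheta)\}\big|=o_P(1).
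\]
With probability tending to one, the continuous function $\vartheta\mapsto\hl_Z-\ell_Z(\vartheta)$ takes any given value $t>0$ on $K$. So asymptotic exactness implies limiting shape $G_d$. Conversely, $G_d$ decreases continuously from one to zero. Pointwise convergence to $G_d$ of the monotone functions $t\mapsto\Gamma_Z(\hl_Z-t)$ is therefore uniform over $t\ge0$, and exactness follows.
\end{proof}

\begin{lemma}\label{lem:mix}
Let $\theta\in K$, and let $\vartheta_1,\dots,\vartheta_{2d}$ lie within distance $r\le c$ of $\theta$. For probability weights $w_k$ and $\bar\vartheta=\sum_kw_k\vartheta_k$,
\[
h\Big(\sum_kw_kp_{\vartheta_k},\ p_{\bar\vartheta}\Big)\le Cr^{1+\gamma}.
\]
\end{lemma}

\begin{proof}
Put $y=\sqrt{p_\theta}$. H\"older continuity of the derivative gives
\[
\sqrt{p_{\vartheta_k}}-y=\tfrac12(\vartheta_k-\theta)^\top s_\theta\,y+R_k,\qquad \|R_k\|_{L^2(\mu)}\le Cr^{1+\gamma},
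\]
and likewise at $\bar\vartheta$. Thus $\bar y=\sum_kw_k\sqrt{p_{\vartheta_k}}$ is within $Cr^{1+\gamma}$ of $\sqrt{p_{\bar\vartheta}}$ in $L^2(\mu)$.

Pointwise, $\sum_kw_kp_{\vartheta_k}=\bar y^2+\sigma^2$, where $0\le\sigma\le a:=\max_k|\sqrt{p_{\vartheta_k}}-y|$. If $a\le y/2$, then $\bar y\ge y/2$. If $a>y/2$, then $a<2a^2/y$. In either case,
\[
0\le\sqrt{\bar y^2+\sigma^2}-\bar y\le\min\{\sigma,\sigma^2/(2\bar y)\}\le\min(a,2a^2/y).
\]
The last expression is nondecreasing and $2$-Lipschitz in $a$, and $a\le\frac12r\|s_\theta\|y+\sum_k|R_k|$. It is therefore at most
\[
\tfrac12\,y\,(r\|s_\theta\|)^{1+\gamma}+2\sum_k|R_k| .
\]
Since $2+2\gamma\le\nu$, this function has $L^2(\mu)$ norm at most $Cr^{1+\gamma}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:efficient}}\label{app:efficient}

Let $\theta_n\in K$ converge to any point $\theta_0\in K$. We show that \eqref{eq:pilot} implies, under $P_{\theta_n}$,
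\begin{equation}\label{eq:Bexp}
B_Z-\ell_Z(\theta_n)=W_n+o_P(1).
\end{equation}
Part (i) then follows from Lemma~\ref{lem:wilks} and $\varepsilon_J\to0$. We use repeatedly that $kh^2(f,f')\to0$ forces the $k$-fold products of $f$ and $f'$ to merge in $L^1$.

We first consider the pilot term. The estimate $\check\theta$ is independent of the pilot, and $mh^2(p_{\check\theta},p_{\theta_n})=o_P(1)$. Hence
\[
\sum_{i\le m}\log\frac{p_{\check\theta}(X_i)}{p_{\theta_n}(X_i)}=o_P(1).
\]
Since $m/n\to0$, deleting the pilot changes $\Delta_n$ and the left side of \eqref{eq:lan} by $o_P(1)$. We may therefore compute both from the main sample. That sample is independent of the anchors. So it suffices to treat deterministic anchors that satisfy \eqref{eq:pilot} with errors $o(r_n)$ and with $D_n$ and $D_n^{-1}$ bounded.

We next expand the mixture likelihood. Under the weights defining $f_b$, the barycenter of the anchors is $c_n+M_nb$, where
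\[
c_n=\theta_n+o(r_n),\qquad M_n=(r_n/d)\{D_n+o(1)\}.
\]
Put $b_n(u)=M_n^{-1}(\theta_n+u/\sqrt n-c_n)$. Since $\sqrt n\,r_n=J^2\to\infty$, we have $b_n(u)\to0$ uniformly on bounded sets. Define
\[
\Psi_n(u)=\sum_{i>m}\log\frac{f_{b_n(u)}(X_i)}{p_{\theta_n}(X_i)} .
\]
This function is concave on the convex set $\{u:\|b_n(u)\|\le1/4\}$, which eventually contains every bounded set. For fixed $u$, Lemma~\ref{lem:mix} gives
\[
\sqrt n\,h\big(f_{b_n(u)},p_{\theta_n+u/\sqrt n}\big)=O(\sqrt n\,r_n^{1+\gamma})=O(J^{2+2\gamma}n^{-\gamma/2})\to0 .
\]
The main-sample likelihood ratios of these two densities against $p_{\theta_n}$ thus differ by $o_P(1)$. By \eqref{eq:lan}, the second is bounded away from zero in probability. Therefore
\begin{equation}\label{eq:Psi}
\Psi_n(u)=u^\top\Delta_n-\tfrac12u^\top I_0u+o_P(1).
\end{equation}
For concave functions, pointwise convergence in probability to a finite nonrandom limit is uniform on compact sets \citep{pollard}. Applied to $\Psi_n(u)-u^\top\Delta_n$, this makes \eqref{eq:Psi} uniform on compact sets. Since $\Delta_n$ is tight and $I_0$ is positive definite, concavity also forces the maximizers of $\Psi_n$ to be $O_P(1)$. Hence $\max\Psi_n=W_n+o_P(1)$.

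It remains to check the screen. Write $\widehat\Sigma=\sum_{i>m}g(X_i)g(X_i)^\top$. Since $1+b^\top g\ge3/4$ for $\|b\|\le1/4$,
\[
-\nabla^2\Psi_n\preceq\frac{16}{9n}M_n^{-\top}\widehat\Sigma M_n^{-1}.
\]
By \eqref{eq:Psi}, uniformly over unit vectors $u$,
\[
u^\top I_0u+o_P(1)=2\Psi_n(0)-\Psi_n(u)-\Psi_n(-u)\le\frac{16}{9n}\,u^\top M_n^{-\top}\widehat\Sigma M_n^{-1}u .
\]
So $\widehat\Sigma\succeq(n/2)M_n^\top I_0M_n$ with probability tending to one. The smallest eigenvalue on the right is of order $nr_n^2=J^4$, which eventually exceeds $J^2$. This proves \eqref{eq:Bexp}.

For part (ii), consider a subsample of size $k\to\infty$ and a grid in $K$ of mesh $k^{-1/2}$. By Lemma~\ref{lem:wilks}(i), the grid point nearest to $\theta_n$ has log-likelihood within $O_P(1)$ of that of $\theta_n$. By Lemma~\ref{lem:transfer}, the grid maximizer is then within $O_P(k^{-1/2})$ of $\theta_n$. Finally, $m\to\infty$, $m/m'\to0$ and $m^{-1/2}\sim J/\sqrt n=o(r_n)$. Thus \eqref{eq:pilot} holds with $D_n=I$. \qed

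\subsection{Proof of Theorem~\ref{thm:wilks} and Corollary~\ref{cor:sampler}}\label{app:wilks}

The lower bounds in dimension one use a contamination of size about $t/n$.

\begin{lemma}\label{lem:contam}
Suppose that the sample space is infinite. For every density $f$, every $n$, and all $t,\delta>0$, there is a density $p$ such that every event $A$ satisfies
\[
P_p\big(A\cap\{\ell_Z(p)=\ell_Z(f)-t\}\big)\ge e^{-t}\{P_f(A)-\delta\}.
\]
\end{lemma}

\begin{proof}
Among infinitely many disjoint sets of finite positive measure, choose $E$ with $n\int_Ef\dd\mu\le\delta$. Put $p=e^{-t/n}f+(1-e^{-t/n})\one_E/\mu(E)$. When no observation falls in $E$, the joint density under $p$ is $e^{-t}$ times that under $f$. This event has $P_f$-probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wilks}]
Let $B_Z$ be the benchmark of Theorem~\ref{thm:efficient}(ii), with $J\sim\log n$. Fix $\delta\in(0,t)$, and let $A_n=\{\hl_Z>B_Z+\delta\}$. By \eqref{eq:Bexp} and Lemma~\ref{lem:wilks}(i), $P_{\theta_n}(A_n)\to0$ for every convergent sequence in $K$. By compactness, $\sup_{\theta\in K}P_\theta(A_n)\to0$.

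For any density $p$, Theorem~\ref{thm:valid} and Lemma~\ref{lem:transfer} give
\begin{align*}
P_p\{\hl_Z-\ell_Z(p)\ge t\}
&\le P_p\{B_Z-\ell_Z(p)\ge t-\delta\}+P_p\big(A_n\cap\{\hl_Z\ge\ell_Z(p)\}\big)\\
&\le G_{d\vee2}(t-\delta)+\varepsilon_J+C\sup_{\theta\in K}P_\theta(A_n)^c .
\end{align*}
The right side does not depend on $p$. Letting $n\to\infty$ and then $\delta\downarrow0$ proves the upper bound.

For $d\ge2$, Lemma~\ref{lem:wilks}(i) shows that the bound is attained by $p=p_{\theta_0}$ with $\theta_0$ interior to $K$. For $d=1$, apply Lemma~\ref{lem:contam} with $f=p_{\theta_0}$ and $A$ the whole space. Since $\hl_Z\ge\ell_Z(\theta_0)$, the supremum is at least $e^{-t}=G_2(t)$ for every $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sampler}]
By Lemma~\ref{lem:wilks}(ii), the sampler's contour has limiting shape $G_d$. For $t>0$, put
\[
A_n(t)=\{\widehat\theta_Z\in K_0,\ \Gamma_Z(\hl_Z-t)\le\alpha\}.
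\]

Let $t<t_\alpha$, and let $\theta_n\in K$ converge to $\theta_0$. If $\theta_0$ is interior, then $P_{\theta_n}\{A_n(t)\}\to0$ because $G_d(t)>\alpha$. If $\theta_0$ is on the boundary, the same holds by consistency of $\widehat\theta_Z$. Thus $\sup_{\theta\in K}P_\theta\{A_n(t)\}\to0$.

Since $Q_z(K)=1$, the event $\rho_Z^0(p)\le\alpha$ implies $\hl_Z>\ell_Z(p)$. By monotonicity of $\Gamma_Z$, it also implies either $A_n(t)$ or $\hl_Z-\ell_Z(p)>t$. Lemma~\ref{lem:transfer} and Theorem~\ref{thm:wilks} therefore give
\[
\limsup_{n\to\infty}\ \sup_pP_p\{\rho_Z^0(p)\le\alpha\}\le G_{d\vee2}(t).
\]
Letting $t\uparrow t_\alpha$ proves the upper bound.

Now let $t>t_\alpha$, and take $\theta_0$ interior to $K_0$. Then $P_{\theta_0}\{A_n(t)\}\to1$. On $A_n(t)$, every density with $\ell_Z(p)\le\hl_Z-t$ is rejected. For $d\ge2$, take $p=p_{\theta_0}$. For $d=1$, take $p$ from Lemma~\ref{lem:contam} with $f=p_{\theta_0}$ and $\delta=1/n$. In either case, the lower limit of the rejection probability is at least $G_{d\vee2}(t)$. Let $t\downarrow t_\alpha$.
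\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

We first place an arbitrary density where the procedure is unlikely to look. Fix $p$, and run the procedure on the given model with $Z\sim P_p$. Let $\mathcal V$ be the random set of visited points. It is almost surely finite, so by Fubini's theorem $P_p(\theta_*\in\mathcal V)=0$ for Lebesgue-almost every $\theta_*\in\TT$. Fix such a point. Then
\[
P_p\{\operatorname{dist}(\theta_*,\mathcal V)\le r\}\to0\qquad\text{as }r\downarrow0 .
\]
Choose $\chi$ with $\chi(\theta_*)=1$ and support inside the open ball of radius $r$ about $\theta_*$. The corresponding local modification has density $p$ at $\theta_*$.

Run the procedure on this modification with the same data and randomization, and call its output $\Gamma_Z'$. The two runs agree unless the original run visits the closed ball. Validity for the modification at $\theta_*$ gives
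\begin{align*}
P_p[\Gamma_Z\{\ell_Z(p)\}\le\alpha]&\le P_p[\Gamma_Z'\{\ell_Z(p)\}\le\alpha]+P_p\{\operatorname{dist}(\theta_*,\mathcal V)\le r\}\\
&\le\alpha+P_p\{\operatorname{dist}(\theta_*,\mathcal V)\le r\}.
\end{align*}
Letting $r\downarrow0$ proves (i).

For (ii), apply Lemma~\ref{lem:contam} with $f=p_\theta$ and $A=\{\Gamma_Z(\ell_Z(\theta)-t)\le\alpha\}$. By (i),
\[
\alpha\ge P_p[\Gamma_Z\{\ell_Z(p)\}\le\alpha]\ge e^{-t}\{P_\theta(A)-\delta\},
\]
and $\delta$ is arbitrary.

For (iii), fix $t>0$ with $G(t)<1$, a level $\alpha\in(G(t),1)$, and an interior point $\theta$ of $K$. The event $\Gamma_Z(\hl_Z-t)\le\alpha$ has $P_\theta$-probability tending to one. It is contained in the event in (ii), so $\alpha\ge e^{-t}$. On the same event, $\theta$ is rejected whenever $\hl_Z-\ell_Z(\theta)\ge t$. By (i) and Lemma~\ref{lem:wilks}(i), this gives $\alpha\ge G_d(t)$. Letting $\alpha\downarrow G(t)$, we obtain
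\[
G(t)\ge\max\{e^{-t},G_d(t)\}=G_{d\vee2}(t).
\]
For $d=1$, asymptotic exactness would give limiting shape $G_1$ by Lemma~\ref{lem:wilks}(ii). This is impossible because $G_1(t)<G_2(t)$ for $t>0$. \qed

\end{document}
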